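# Streaming With Outliers at No Loss in the Approximation Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the price of outliers in data streams. Given any one-pass $\alpha$-approximation algorithm that uses $S$ bits, deterministic or randomized, we construct a one-pass algorithm for the same problem with $z$ outliers. The approximation factor remains exactly $\alpha$ if the objective depends only on the set of input points, as in $k$-center. It becomes $(1+\varepsilon)\alpha$ if the objective is a sum of nonnegative losses. On a stream of length $n$, the new algorithm stores $O(zS\log^4 n)$ points for fixed $\varepsilon$, which is optimal up to logarithmic factors. The same construction makes an insertion-only algorithm tolerate $z$ deletions. The results concern space; the reduction is not time-efficient.

## 1 Introduction

An optimization problem *with $z$ outliers* asks for the cheapest solution after discarding at most $z$ input points of our choice. Charikar *et al.* [8] studied this version of $k$-center and facility location, and it is equally natural for shape fitting and regression. In the *data stream* model, the input is read once, and most of it must be forgotten. Outliers are awkward in this model, since a point may turn out to be an outlier long after it has been absorbed into the summary.

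The $k$-center problem in high dimensions illustrates the difficulty. Without outliers, it has a streaming $(2+\varepsilon)$-approximation [14, 20]. With outliers, McCutchen and Khuller [20] obtained $4+\varepsilon$, and better factors are known when the space may grow exponentially with the dimension [5, 6]. For $k=1$, the work of Agarwal and Sharathkumar [2] and Chan and Pathak [7] gave a factor of 1.22. Giliberti *et al.* [13] recently showed that the optimal factor is $2/\sqrt e\approx1.213$. Zarrabi-Zadeh and Mukhopadhyay [21] added outliers to 1-center algorithms at the cost of a factor $\sqrt2$. The case $k=2$ stands out: Hatami and Zarrabi-Zadeh [15] achieved $1.8+\varepsilon$ with outliers, the factor that Kim and Ahn [18] had achieved without them. They noted that this match is unexpected, and asked about larger $k$.

Several general methods handle outliers or faults, but each needs structure in the underlying algorithm. Peeling [1] repeatedly extracts a coreset. The reductions of Jiang and Lou [16] turn coreset constructions for clustering into robust ones. The method of Dinitz and Krauthgamer [11] takes the union of solutions computed on random subsamples. The state of an arbitrary streaming algorithm need not be a coreset, and two states need not be mergeable. Streams with a bounded number of deletions have likewise been treated problem by problem; see Khanna *et al.* [17] for maximal matching.

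**Our result** We show that the match found in [15] is a general law. Let $A$ be any one-pass $\alpha$-approximation algorithm using $S$ bits. We obtain an algorithm for the problem with $z$ outliers that keeps $O(z\log^2n)$ states of $A$ and $O(\varepsilon^{-2}zS\log^4n)$ input points (Theorem 8). It discards at most $z$ points, and its factor is $(1+\varepsilon)\alpha$. For objectives that ignore multiplicities, the factor is exactly $\alpha$ and $\varepsilon$ disappears from the bound. Nothing is assumed about how $A$ works. The objective only has to be stable under nearly uniform repetition of the input.

In particular, for every $k$, the factors attainable in polynomial space for $k$-center are the same with and without outliers (Corollary 10). Table 1 lists some instances. We also prove that the product $zS$ is necessary, and that the stability assumption cannot be dropped.

| Problem | Without outliers | With outliers, earlier | With outliers, here |
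|---|---|---|---|
| any objective of the point set | $\alpha$ | – | $\alpha$ |
| any sum of nonnegative losses | $\alpha$ | – | $(1+\varepsilon)\alpha$ |
| 1-center | $2/\sqrt e+\varepsilon$ [13] | 1.73 [7, 21] | $2/\sqrt e+\varepsilon$ |
| $k$-center | $2+\varepsilon$ [14, 20] | $4+\varepsilon$ [20] | $2+\varepsilon$ |

Table 1: One-pass approximation factors. The last two rows refer to high dimensions. The earlier algorithms run in polynomial time, and our reduction does not.

The main idea is to make it unnecessary to remove a point from a state. We feed each point to $A$ many times, in random samples from which whole candidate sets of outliers are occasionally erased. A small state cannot notice most of these erasures. A reweighting scheme in the spirit of Clarkson [9] finds the sets that are noticed, and holds back the few points on which they concentrate. A randomized algorithm cannot be trusted on an input that depends on its own coins. We therefore use a sequence of independent runs, each of which receives an input prepared by its predecessors. Independent copies serve a related purpose in sketch switching [3].

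## 2 Preliminaries

A stream is a sequence $P=(p_1,\dots,p_t)$ of points from a universe $U$. We know a bound $n\ge t$, which we take to be a power of two, and $1\le z\le n$. Points may repeat, and outliers are counted with multiplicity. A *removal set* is a set $Z$ of at most $z$ positions, and $P\setminus Z$ is the stream without those positions. We write $\log$ for the logarithm to base 2.

**Algorithms** A streaming algorithm has a read-only random seed and a state. Its transitions and its output may depend on the seed and on fresh coins. Its error probability refers to streams chosen independently of this randomness. Space is the memory retained between updates, and computation within an update or a query is unrestricted. This is the measure bounded by communication arguments. Seeds may be either free or charged to the space, since we use one seed per state.

For a given bound on the stream length, an algorithm has *log-width* $S\ge1$ if, for every seed and every set of $n$ points, the streams formed from those points reach at most $2^S$ states. An algorithm using $S$ bits has log-width $S$. An algorithm whose state consists of $\sigma$ slots for input points has log-width $O(\sigma\log n)$, whatever the dimension.

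**Objectives** We identify a stream with its multiplicity vector $w$. An objective assigns a value $\mathrm{cost}(y,w)\ge 0$ to each solution $y$ and each finitely supported vector $w\ge0$. It has *degree* $c\ge0$ if, for all $0<\beta\le\gamma$,
$$\beta w\le w'\le \gamma w\quad\Longrightarrow\quad \beta^c\,\mathrm{cost}(y,w)\le \mathrm{cost}(y,w')\le \gamma^c\,\mathrm{cost}(y,w). \tag{1}$$
Every objective that depends only on the set of points has degree 0. Examples are $k$-center in any metric, enclosing ellipsoids and cylinders, diameter, and spanning tree length. Every sum of nonnegative losses has degree 1. Examples are $k$-median, $k$-means, and regression.

Let $\mathrm{opt}(P)=\inf_y\mathrm{cost}(y,P)$. An *$\alpha$-approximation* is a pair $(y,v)$ with $\mathrm{cost}(y,P)\le v\le\alpha\,\mathrm{opt}(P)$. For $k$-center, this is a set of centers and a radius. An *estimation problem* has only one solution $y$. An *$\alpha$-approximation with $z$ outliers* satisfies
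$$\min_Z\mathrm{cost}(y,P\setminus Z)\le v\le\alpha\min_Z\mathrm{opt}(P\setminus Z),$$
where $Z$ ranges over the removal sets.

We denote relative entropy by $D(\cdot\|\cdot)$ and mutual information by $I(\cdot\,;\cdot)$, both in bits. The following facts are standard [10].

**Observation 1.**

*(a) If $Y_1,\dots,Y_m$ are independent and $X$ takes at most $2^S$ values, then $\sum_i I(Y_i;X)\le S$.*

*(b) If a bit $Y$ equals 1 with probability $\lambda$, then $I(Y;X)\ge\lambda\, D\big(\mathrm{law}(X\mid Y=1)\,\|\,\mathrm{law}(X)\big)$.*

*(c) (Pinsker) If $D(\mu\|\nu)\le\theta$, then $|\mu(E)-\nu(E)|\le\sqrt{\theta/2}$ for every event $E$.*

## 3 A Simple Reduction for Covering Problems

We begin with a special case in which the reduction is deterministic and its space does not depend on $n$. In a *covering problem*, each solution has a price and covers a subset of $U$, and the goal is a cheapest solution covering the stream. We assume that every finite set can be covered.

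Let $A$ be a deterministic $\alpha$-approximation algorithm that uses $S$ bits on streams of any length. The *closure* $\mathrm{cl}(s)$ of a state $s$ is the set of points that occur in at least one stream leading to $s$. The next observation follows from this definition and the correctness of $A$.

**Observation 2.** *Let $s$ be a reachable state. The solution output in $s$ covers $\mathrm{cl}(s)$. If a point $p$ takes $s$ to $s'$, then $\mathrm{cl}(s)\cup\{p\}\subseteq\mathrm{cl}(s')$.*

We keep $z+1$ states $s_0,\dots,s_z$ of $A$, and feed each point to exactly one of them. Thus one of them sees no outlier. With $s_j$ we keep a buffer $B_j$ of all stream points outside $\mathrm{cl}(s_j)$. To keep the buffers small, we use a potential of Erdős–Selfridge type [12]:
$$\Phi=\sum_{j=0}^{z}\ \sum_{s:\ \mathrm{cl}(s)\supseteq\mathrm{cl}(s_j)}\left(1+\frac1z\right)^{m(s)},$$
where $m(s)$ counts the stream points outside $\mathrm{cl}(s)$. For a term $(j,s)$, all these points lie in $B_j$. Hence $\Phi$ can be computed from the memory.

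**Algorithm 1** COVER-INSERT$(p)$

```
add p to every buffer
choose j such that feeding p to s_j gives the smallest Φ
feed p to s_j
for i = 0, …, z do
    remove the points of cl(s_i) from B_i
```

To answer a query, we try every $j$ and every way of omitting at most $z$ points from $B_j$. We feed the rest of $B_j$ to a copy of $s_j$, and return the cheapest solution found.

**Theorem 1.** *A deterministic $S$-bit $\alpha$-approximation algorithm for a covering problem yields a deterministic $\alpha$-approximation algorithm with $z$ outliers that keeps $z+1$ states and $O(z^2(S+\log z))$ points.*

*Proof.* By Observation 2, every solution tried covers $\mathrm{cl}(s_j)$ and the points fed from $B_j$. It therefore misses at most $z$ points. Let $Z^*$ be an optimal removal set. Some $s_j$ has received no position of $Z^*$. If we omit the positions of $Z^*$ from $B_j$, then $A$ sees only points of $P\setminus Z^*$. Its solution costs at most $\alpha\,\mathrm{opt}(P\setminus Z^*)$.

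For the space bound, suppose that $p$ is fed to a uniformly random state. Closures only grow, so $\Phi$ gains no new term. A term $(j,s)$ with $p\in\mathrm{cl}(s)$ does not increase. A term with $p\notin\mathrm{cl}(s)$ vanishes if $j$ is chosen. Otherwise, with probability $z/(z+1)$, it is multiplied by $1+1/z$. Thus $\Phi$ does not increase in expectation, and so it does not increase under the best choice.

Initially $\Phi\le(z+1)2^S$. The term $(j,s_j)$ equals $(1+1/z)^{|B_j|}\ge2^{|B_j|/z}$. Hence $|B_j|\le z(S+\log(z+1))$. □

## 4 The General Reduction

Observation 2 fails for randomized algorithms. It also has no analogue for sums or for estimation problems. In this section, $A$ is an arbitrary algorithm. Fix $\varepsilon,\eta\in(0,1/2]$, and set
$$L=1+\log n,\qquad W=\left\lceil\frac{\ln(8n/\eta)}{\varepsilon^2}\right\rceil,\qquad r=\left\lceil\frac{32\,zL\log(4n)}{\eta^3}\right\rceil .$$
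We run $A$ only on streams of length at most $2Wn$, and $S$ denotes its log-width on such streams.

An *$\varepsilon$-repetition* of $P\setminus Z$ is a stream that lists each $p_i$ with $i\notin Z$ between $(1-\varepsilon)W$ and $(1+\varepsilon)W$ times, in any order, and lists nothing else. We will maintain $r$ runs of $A$. For every $Z$, most of them will answer as well as if they had read such a stream.

### 4.1 Hiding a Set in a Sample

Suppose that we have positive weights $\lambda_Z$ on a finite family of sets of positions. The *load* of a position $i$ is $\sum_{Z\ni i}\lambda_Z$. Let $H$ be a set of positions, each of load at most $1/2$. For $i\in H$, put
$$\pi_i=\prod_{Z\ni i}(1-\lambda_Z)\ \ge\ 1-\sum_{Z\ni i}\lambda_Z\ \ge\ \frac12 .$$
Algorithm 2 draws a subset of $H$, making all its choices independently.

**Algorithm 2** SAMPLE$(H,\lambda)$

```
T ← a subset of H containing each i with probability 1/(2π_i)
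for each set Z of the family that meets H do
    with probability λ_Z, set T ← T \ Z          ▷ Z is erased
return T
```

To *feed* a set of positions to $A$ means to feed their points in order of position. Fix a seed and a current state of $A$, and let $T$ be the output of Algorithm 2. Let $K$ be the distribution of the state after feeding $T$. For any set $Z$, let $K^Z$ be its distribution after feeding $T\setminus Z$ instead. Define
$$\mathrm{leak}(Z)=D(K^Z\,\|\,K).$$
This quantity depends on $Z$ only through $Z\cap H$, and is zero if $Z\cap H=\emptyset$.

**Lemma 2.** *Each $i\in H$ belongs to $T$ with probability exactly $1/2$. Moreover, $\sum_Z\lambda_Z\,\mathrm{leak}(Z)\le S$.*

*Proof.* Position $i$ is selected with probability $1/(2\pi_i)$, and escapes erasure with probability $\pi_i$. This proves the first claim.

For each $Z$ in the family that meets $H$, let $Y_Z$ indicate that $Z$ is erased. Let $X$ be the state after feeding $T$. Forcing $Y_Z=1$, while keeping all other choices, replaces $T$ by $T\setminus Z$. Since the choices are independent, the law of $X$ given $Y_Z=1$ is $K^Z$. By Observation 1(b) and (a),
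$$\sum_Z\lambda_Z\,\mathrm{leak}(Z)\le\sum_Z I(Y_Z;X)\le S. \qquad □$$

### 4.2 Maintaining the Runs

**The Algorithm** The runs are numbered $1,\dots,r$. Each has its own independent randomness, consisting of a seed, the coins of $A$, and the coins for its calls to SAMPLE. A point visits the runs in order. A stored point $p_i$ carries its position $i$ and the number $\mathrm{next}(i)$ of the first run that it has not yet visited. It is discarded after visiting run $r$.

As in the logarithmic method [4], the work is scheduled on dyadic intervals. A *block* is an interval $\{(a-1)2^h+1,\dots,a2^h\}\subseteq\{1,\dots,n\}$. Each position lies in $L$ blocks. A block is processed when its last point arrives, as shown in Algorithm 3.

**Algorithm 3** INSERT$(p_t)$

```
 1: store p_t, with next(t) ← 1
 2: for each block B that ends at t, shortest first, do
 3:     λ_Z ← (2n)^(−|Z|) for every nonempty removal set Z ⊆ B
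 4:     for j = 1, …, r do
 5:         H ← { i ∈ B : p_i is stored and next(i) = j }
 6:         while some i ∈ H has load greater than 1/2 do
 7:             remove the smallest such i from H       ▷ i is postponed
 8:             halve λ_Z for every Z containing i
 9:         ℓ_Z ← 0 for every Z
10:         repeat 2W times                             ▷ one round each
11:             ℓ_Z ← ℓ_Z + leak(Z) for every Z
12:             feed SAMPLE(H, λ) to run j
13:         λ_Z ← (1 + min{1, ℓ_Z}) · λ_Z for every Z
14:         next(i) ← j + 1 for every i ∈ H
15:     discard every p_i with next(i) = r + 1
```

In line 11, the leaks are computed for the seed and current state of run $j$. This requires only the points of $H$, which are stored. The numbers $\lambda_Z$ and $\ell_Z$ are local to a block, and are not retained between updates.

**Lemma 3.** *Between updates, at most $L(4+8rWS)$ points are stored.*

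*Proof.* Consider the total weight $\sum_Z\lambda_Z$ while a block $B$ is processed. Initially it is at most $(1+\frac1{2n})^n-1<1$. By Lemma 2, each execution of line 13 adds at most $\sum_Z\lambda_Z\ell_Z\le2WS$. Each postponement subtracts more than $1/4$. The total is never negative, so at most $4+8rWS$ positions are postponed.

A stored point of $B$ that is not postponed visits all its remaining runs and is discarded. Thus at most $4+8rWS$ points of $B$ remain afterwards. The positions seen so far form a union of at most $L$ processed blocks. □

For a removal set $Z$, let $\Lambda_j(Z)$ be the sum of $\mathrm{leak}(Z)$ over all rounds of run $j$, in all blocks processed so far. The next lemma shows that no set leaks much in many runs.

**Lemma 4.** *In every execution, every removal set $Z$ satisfies*
$$\sum_{j=1}^r\min\{1,\Lambda_j(Z)\}\le zL\log(4n).$$

*Proof.* Fix a processed block $B$ for which $Z'=Z\cap B$ is nonempty. In this block, $\mathrm{leak}(Z)=\mathrm{leak}(Z')$. Let $g_j$ be the value of $\min\{1,\ell_{Z'}\}$ in line 13 of iteration $j$. Then $g_j=0$ unless $Z'$ meets $H$ at that line.

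Consider the last iteration in which it does, if there is one. Before line 13, $\lambda_{Z'}$ is at most the load of a position in $H$, and so at most $1/2$. After line 13, it is at most 1.

A postponed position keeps its value of next, so it does not enter $H$ again in the same block. Hence $\lambda_{Z'}$ has been halved at most $|Z'|$ times. Using $1+g\ge2^g$ for $0\le g\le1$, we get
$$1\ \ge\ (2n)^{-|Z'|}\,2^{-|Z'|}\prod_j(1+g_j)\ \ge\ (4n)^{-|Z'|}\,2^{\sum_jg_j}.$$
Thus $\sum_jg_j\le|Z\cap B|\log(4n)$. Now sum over the blocks. The function $\min\{1,\cdot\}$ is subadditive, and $\sum_B|Z\cap B|\le zL$. □

The *plan* of run $j$ is the list of the pairs $(H,\lambda)$ from which it draws its samples, one pair for each processed block. Each position lies in at most one set $H$ of this plan.

**Lemma 5.** *The plan of run $j$ is determined by $P$ and the randomness of runs $1,\dots,j-1$.*

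*Proof.* We show that these data determine everything done in lines 5–8 of iteration $j$, in every block. We use induction on $j$, and for fixed $j$, induction on the order in which blocks are processed.

The weights at the start of iteration $j$ in block $B$ result from line 3 and the earlier iterations in $B$. These involve only the postponements, plans, seeds, and states of runs $1,\dots,j-1$. They are determined by the first induction.

A position $i\in B$ enters $H$ in line 5 exactly when it has visited run $j-1$ in $B$ or an earlier block, and has not visited run $j$ in an earlier block. The first condition is void for $j=1$, and is otherwise determined by the first induction. The second condition is determined by the second induction. Finally, lines 6–8 are deterministic. □

**Answering Queries** Given a removal set $Z$, we complete run $j$ with the points that have not visited it. All of these are still stored. Positions of $Z$ that have already visited the run are left in it.

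**Algorithm 4** FINISH$(j,Z)$

```
make a copy of run j
for each stored p_i with next(i) ≤ j and i ∉ Z do
    feed p_i to the copy W times
return the output of the copy
```

Fix $P$. Suppose that for each removal set $Z$ we have a set $G(Z)$ of *good* outputs, such that
$$\text{on every }\varepsilon\text{-repetition of }P\setminus Z,\ A\text{ outputs a member of }G(Z)\text{ with probability at least }1-\delta. \tag{2}$$
Put $\theta=\eta^2/8$. Let $E_j(Z)$ be the event that $\Lambda_j(Z)\le\theta$ and FINISH$(j,Z)\notin G(Z)$.

**Lemma 6.** *Conditioned on any outcome of the randomness of runs $1,\dots,j-1$, the event $E_j(Z)$ has probability at most $\delta+\eta/2$.*

*Proof.* By Lemma 5, the conditioning fixes the plan of run $j$. It therefore fixes the points fed by FINISH, which are those outside $Z$ and outside all sets $H$ of the plan. The randomness of run $j$ is unaffected.

A *trajectory* consists of the seed of the run, its state after each round, and the final output. Let $d_u$ be the value of $\mathrm{leak}(Z)$ in round $u$, where rounds are numbered consecutively across blocks. This value is a function of the seed and the state before round $u$. Hence $\Lambda_j(Z)=\sum_ud_u$, and $E=E_j(Z)$ is a set of trajectories.

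We compare three distributions on trajectories. All three draw the seed and perform FINISH in the same way. They differ in the transition used in round $u$:

- The *real* process uses $K$. This is run $j$.
- The *clean* process uses $K^Z$.
- The *hybrid* process uses $K^Z$ if $d_1+\dots+d_u\le\theta$, and $K$ otherwise.

The clean process runs $A$ on a random stream that is independent of the seed and coins of $A$. No position of $Z$ occurs in this stream. Any other position occurs either exactly $W$ times or, by Lemma 2, a binomial number of times with parameters $2W$ and $1/2$. By Hoeffding's inequality, the stream fails to be an $\varepsilon$-repetition of $P\setminus Z$ with probability at most $2ne^{-\varepsilon^2W}\le\eta/4$. So (2) gives
$$\Pr\nolimits_{\rm clean}[E]\le\delta+\eta/4 .$$

On a trajectory with $\sum_ud_u\le\theta$, the hybrid and clean processes use the same transitions throughout. Hence $\Pr_{\rm hybrid}[E]=\Pr_{\rm clean}[E]$.

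By the chain rule for relative entropy,
$$D(\text{hybrid}\,\|\,\text{real})=\mathbb E_{\rm hybrid}\Big[\sum_u d_u\cdot\mathbf 1[d_1+\dots+d_u\le\theta]\Big]\le\theta .$$
Observation 1(c) now gives $\Pr_{\rm real}[E]\le\Pr_{\rm hybrid}[E]+\eta/4\le\delta+\eta/2$. □

These lemmas combine into a simulation theorem that does not refer to any objective.

**Theorem 7.** *Let $A$ be any streaming algorithm, and suppose that (2) holds for every removal set. With probability at least $1-1/n$, simultaneously for all removal sets $Z$, we have* FINISH$(j,Z)\in G(Z)$ *for all but at most $(\delta+\eta)r$ of the runs $j$. For constant $\eta$, Algorithm 3 keeps $O(z\log^2n)$ states of $A$ and $O(\varepsilon^{-2}zS\log^4n)$ points, each with a label of $O(\log n)$ bits.*

*Proof.* Fix $Z$. By Lemma 4, the number of runs with $\Lambda_j(Z)>\theta$ is at most $zL\log(4n)/\theta\le\eta r/4$. Any other run with a bad output satisfies $E_j(Z)$.

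The event $E_j(Z)$ is determined by the randomness of runs $1,\dots,j$. By Lemma 6 and the Azuma–Hoeffding inequality, more than $(\delta+3\eta/4)r$ of these events occur with probability at most
$$e^{-2(\eta/4)^2r}=e^{-\eta^2r/8}\le(4n)^{-4z}.$$
There are at most $(4n)^z$ removal sets, so a union bound proves the first claim. The space bound follows from Lemma 3. □

### 4.3 Outliers and Deletions

Since Theorem 7 holds for all removal sets at once, we can search for the best one at query time. This gives our main result.

**Theorem 8.** *Fix $c\ge0$ and $0<\delta\le1/10$, and let $0<\varepsilon\le1/2$. Let $A$ be a one-pass $\alpha$-approximation algorithm for an objective of degree $c$, with error probability $\delta$ and log-width $S$ on streams of length $O(\varepsilon^{-2}n\log n)$. Then there is a one-pass algorithm with $z$ outliers, on streams of length at most $n$, with approximation factor*
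$$\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^c\alpha$$
*and error probability at most $3\delta$. It keeps $O(z\log^2n)$ states of $A$ and $O(\varepsilon^{-2}zS\log^4n)$ labeled points. For an estimation problem, its error probability is at most $1/n$.*

For $c=0$, we take $\varepsilon=1/2$ and obtain the factor $\alpha$. For $c>0$, rescaling $\varepsilon$ gives $(1+\varepsilon)\alpha$.

*Proof.* We may assume that $n\ge2/\delta$. Run Algorithm 3 with $\eta=\delta/4$. Put $a=((1-\varepsilon)W)^c$ and $b=((1+\varepsilon)W)^c$, and define
$$G(Z)=\{(y,v):\ a\cdot\mathrm{cost}(y,P\setminus Z)\le v\le\alpha b\cdot\mathrm{opt}(P\setminus Z)\}.$$
By (1), an $\alpha$-approximation for an $\varepsilon$-repetition of $P\setminus Z$ belongs to $G(Z)$. Hence (2) holds. Assume that the conclusion of Theorem 7 holds as well.

At a query, compute the $r$ outputs FINISH$(j,Z)$ for each removal set $Z$. Let $v(Z)$ be the $\lceil r/2\rceil$-th smallest of their values. More than half of the outputs are good, so $v(Z)\le\alpha b\cdot\mathrm{opt}(P\setminus Z)$. Let $\hat Z$ minimize $v(Z)$. Then
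$$v(\hat Z)/a\le\alpha\,(b/a)\min_Z\mathrm{opt}(P\setminus Z).$$

Among the runs whose value for $\hat Z$ is at most $v(\hat Z)$, choose one uniformly at random. Let $y$ be its solution, and return $(y,v(\hat Z)/a)$. There are at least $r/2$ such runs, so the chosen output is good with probability at least $1-2(\delta+\eta)$. In that case $\mathrm{cost}(y,P\setminus\hat Z)\le v(\hat Z)/a$. The total error probability is at most $2(\delta+\eta)+1/n\le3\delta$.

For an estimation problem, $y$ is unique and at least one of these runs is good. The random choice therefore adds no error. □

Theorem 7 also applies when the removal set is dictated to us. A *set problem* is any problem whose valid outputs depend only on the set of points present. A *deletion* cancels one earlier insertion of a given point.

**Theorem 9.** *Fix $0<\eta\le1/2$. Suppose that a set problem has an insertion-only algorithm with error probability $\delta$ and log-width $S$ on streams of length $O(n\log n)$. Then it has an algorithm for streams with $n$ insertions and $z$ deletions, with error probability at most $\delta+\eta+1/n$, that keeps $O(z\log^2n)$ states and $O(zS\log^4n)$ labeled points. The insertions are fixed in advance, but the deletions may depend on the memory of the algorithm.*

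*Proof.* Run Algorithm 3 on the insertions with $\varepsilon=1/2$, and store the deletions separately. If a point is deleted $m$ times, put the positions of its last $m$ insertions into $Z$. For each stored point, count the later insertions of the same point. These counts tell us which stored positions lie in $Z$.

Return FINISH$(j,Z)$ for a uniformly random $j$. The claim follows from Theorem 7, with $G(Z)$ the set of valid outputs for $P\setminus Z$. □

We now return to $k$-center, with points in $\{1,\dots,\Delta\}^d$. Call a factor *attainable* if it can be achieved in one pass with every constant error probability $\delta>0$.

**Corollary 10.** *Let $k$ be fixed or part of the input. A factor is attainable for $k$-center with $z$ outliers in $\mathrm{poly}(k,z,d,\log\Delta,\log n)$ bits if and only if it is attainable without outliers in $\mathrm{poly}(k,d,\log\Delta,\log n)$ bits. Moreover, with $z$ outliers and $0<\varepsilon\le1$:*

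*(a) 1-center has a $(2/\sqrt e+\varepsilon)$-approximation storing $O(\varepsilon^{-2}z\log(d\Delta)\log^5n)$ points.*

*(b) $k$-center has a $(2+\varepsilon)$-approximation storing $O(\varepsilon^{-1}kz\log(d\Delta)\log^5n)$ points.*

*Proof.* One direction of the equivalence is Theorem 8 with $c=0$. For the other, take $z=1$ and repeat each point twice. For (a) and (b), we apply Theorem 8 to known algorithms, in a form that stores only input points.

(a) Following [2], keep a list of points, starting with $p_1$. Append a new point if it lies outside the $(1+\varepsilon)$-expansion of the minimum enclosing ball of every prefix of the list. The centers $o_i$ and radii $\rho_i$ of these balls satisfy $\|o_i-o_j\|^2\le|\rho_i^2-\rho_j^2|$. Any finite family of balls with this property lies in one ball of radius $(2/\sqrt e)\max_i\rho_i$ [13, Lemma 2.1 and Theorem 2.2]. Enlarging that ball by $\varepsilon\max_i\rho_i$ covers the stream, and $\max_i\rho_i$ is at most the optimal radius.

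Moreover, $(1+\varepsilon)\rho_i<\rho_{i+1}+(\rho_{i+1}^2-\rho_i^2)^{1/2}$, which gives $\rho_{i+1}\ge(1+\varepsilon^2/4)\rho_i$. Positive radii lie between $1/2$ and $\Delta\sqrt d$. Hence the list has $O(\varepsilon^{-2}\log(d\Delta))$ points.

(b) Use the radius guesses $\rho=0$ and $\rho=\frac12(1+\varepsilon/2)^i$, up to the first one exceeding $\Delta\sqrt d$. For each guess, greedily keep up to $k+1$ points at pairwise distances greater than $2\rho$. A guess that is at least the optimum keeps at most $k$ points. Output the points of the smallest guess that keeps at most $k$, with radius $2\rho$. □

## 5 Lower Bounds

We use the Index problem. Alice holds $m$ bits and sends one message to Bob, who must recover a bit of his choice. For any constant error probability below $1/2$, the message needs $\Omega(m)$ bits [19]. We first show that the space in Theorem 8 is optimal up to logarithmic factors.

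**Theorem 11.** *For all $d$ and $z$, there is an objective of degree 0, on points of $O(\log(2dz))$ bits, that can be optimized exactly in $O(d\log(2z))$ bits. Optimizing it exactly with $z$ outliers requires $\Omega(dz)$ bits on streams of length $O(dz)$.*

*Proof.* Let $M=2z+2$. The points are the vectors $ae_i\in\mathbb R^d$, where $e_i$ is a standard basis vector and $a$ is an integer with $|a|\le M$. The objective is the side length of an enclosing axis-parallel cube. Without outliers, it suffices to keep the range of each coordinate.

Alice holds bits $x_{q,i}$ for $1\le q\le z$ and $1\le i\le d$. She inserts the points $(2q+x_{q,i})e_i$. To learn $x_{q,i}$, Bob inserts $z+1$ copies of $-Me_i$ and $q$ copies of $Me_i$.

One copy of $-Me_i$ must be covered. The $(z+1)$-th largest value of coordinate $i$ is $2q+x_{q,i}$. Every other coordinate has range less than $M$. The optimum with $z$ outliers is therefore $M+2q+x_{q,i}$, which reveals the bit. □

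Next we show that monotonicity cannot replace assumption (1).

**Theorem 12.** *For every $\alpha\ge1$, there is a function of multisets that increases under insertions and can be maintained exactly in $O(\log n)$ bits, but whose $\alpha$-approximation with one outlier requires $\Omega(n)$ bits.*

*Proof.* Let $U=\{0,1\}^{h+1}$ and $n=2^{h+1}$. Write $\oplus P$ for the bitwise sum of $P$ modulo 2. Let
$$f(P)=2|P|+\mathbf 1[\oplus P\ne0],$$
and take the function $(2\alpha)^{f(P)}$. It is determined by $|P|$ and $\oplus P$. With one outlier, the minimum of $f$ is $2|P|-2$ if $\oplus P$ occurs in $P$, and $2|P|-1$ otherwise. An $\alpha$-approximation distinguishes the two cases.

Alice inserts a set $X$ of vectors with first bit 0, and sends $|X|$ and $\oplus X$ along with the state. Bob holds a vector $u$ with first bit 0. He inserts $e=(1,0,\dots,0)$ and $e\oplus u\oplus(\oplus X)$. Now $\oplus P=u$, and $u$ occurs in $P$ if and only if $u\in X$. This solves Index on $2^h$ bits. □

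## 6 Conclusions

We have shown that allowing $z$ outliers does not change how well a stable objective can be approximated in one pass, at the cost of storing about $zS$ points. For $k$-center, this reduces the question of Hatami and Zarrabi-Zadeh [15] about larger $k$, as far as space is concerned, to the problem without outliers. Any future improvement there carries over unchanged.

Our reductions examine the behavior of the given algorithm exhaustively, whereas the algorithm of [15] runs in polynomial time. It remains open which classes of algorithms admit a reduction with polynomial update time. It would also be interesting to know whether Theorem 9 holds when one deletion removes all copies of a point, however many there are.
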